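# Stable Modular Vision-language Alignment: Dimension-free Identification Guarantees for Discrete Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

SmartCLIP aligns a caption with a learned subset of the coordinates of an image embedding. Its identification theorem concerns exact optima with smooth invertible encoders, so it gives no guarantee for a model that makes occasional errors.

We prove a stable identification theorem for $d$ discrete concepts, $d$ coordinates and arbitrary encoders. Captions mention concepts independently, with probabilities that are bounded away from 0 and 1 and may depend on the concept's value. We use an information-theoretic form of the masked alignment objective, with a prior under which no coordinate is predictable from the others. Suppose a model's losses exceed those of the ground truth by at most $\varepsilon$ bits per concept. Then, apart from an $O(\varepsilon\log(1/\varepsilon))$ fraction of coordinates, both encoders translate concepts one at a time through a common dictionary. The constant does not depend on $d$, the alphabet size or the joint law of the concepts.

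The dictionary may vary with a context. For a fixed captioning style, the context has entropy $O(1+\kappa)$, where $\kappa$ is the mutual information between two random halves of the concepts, and this order cannot be improved in general. Under additional mixing and support conditions, no context is needed and almost every coordinate reads one fixed concept.

## 1. Introduction

CLIP [1] learns from images paired with captions, although a caption usually describes only part of its image. Xie et al. [2] model this by a hidden mask on a vector of latent concepts. Their method, SmartCLIP, predicts a mask from the caption and aligns only the selected coordinates. They show that exact optima identify unions and intersections of the masked concept blocks.

The purpose of such a theorem is to explain why a trained model preserves and separates concepts. Exact identifiability does not settle this. If each of $d$ concepts is mentioned with probability $1/2$, each mask has probability $2^{-d}$. A model can fail on every short caption, and on every mask used in an identifiability argument, at almost no cost in loss. Its own masks may also depend on the caption in an arbitrary way. A useful guarantee must therefore tolerate errors on a constant fraction of the coordinates, without deteriorating as $d$ grows.

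We prove such a guarantee for discrete concepts under Condition 4.2. It has two ambiguities that the exact theory does not show. A coordinate can serve different concepts in different images. The entire assignment of concepts to coordinates can also change with the type of scene.

Our contributions are the following.

i. We show that a model with small excess loss is close to a context-dependent dictionary, for any joint law of the concepts, and we bound the entropy of the context (Theorem 4.3).

ii. Under mixing and quantitative support conditions, we obtain one fixed coordinate per concept (Theorem 4.5). For a finite model class containing the truth, we give a sample bound that uses one caption per image (Corollary 5.1).

iii. We show that both ambiguities occur, that the context bound has the right order, and that the error rate is optimal up to a logarithm (Proposition 6.1).

## 2. Related Work

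**Vision-language models.** The closest work is SmartCLIP [2], from which we take the masked generative model and the goals of preservation and disentanglement. Its theorem covers continuous concepts and general mask families at an exact optimum, so neither result contains the other. Gupta et al. [3] study orthogonal maps between separately trained contrastive models. We compare a model with the latent concepts.

**Latent variable identification.** Paired views identify shared blocks [4, 5, 6]. Unknown sharing or masking patterns are treated in [7, 8], and component-wise recovery under partial sharing in [9]. These are exact population results. Approximate guarantees exist for nearly isometric mixing [10], for intermediate representations of models with nonlinear decoders [11], and for subspace recovery by multi-view CCA [12]. We know of no earlier dimension-free stability theorem for learned masks with arbitrary encoders and dependent concepts.

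**Testing and information theory.** Filmus et al. [13] showed that Boolean functions that nearly commute with AND are close to constants or ANDs. We need a quantitative variant for unequal biases, which we derive from the product test of Harrow and Montanaro [14]. Step 3 of our proof adapts Aldridge's group testing argument [15]. Steps 4 and 5 follow the local-to-global approach of agreement testing [16] and use the strong functional representation lemma [17]. Conditioning on a low-entropy variable to remove dependence is also the theme of Austin [18].

## 3. Problem Formulation

**Notations.** Logarithms are in base 2, and $[d]=\{1,\dots,d\}$. Let $h(x)$ be the binary entropy for $x\le 1/2$, and let $h(x)=1$ for $x\ge1/2$. For an alphabet size $q\ge2$, put
$$\operatorname{cost}(x)=x\log q+h(x).$$
A random subset of $[d]$ of mean size at most $xd$, together with one symbol of $[q]$ per element, has entropy at most $d\operatorname{cost}(x)$.

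We call a pair $(k,v)\in[d]\times[q]$ a *fact* and identify a vector $z$ with its set of facts $\{(k,z_k)\}$. Symmetric difference is written $\triangle$.

**Data-generating process.** The concepts $Z\in[q]^d$ and a finite-valued captioning style $U$ have an arbitrary joint law. Given $(Z,U)$, the mask $M\subseteq[d]$ contains each $k$ independently with probability $p_k(Z_k,U)$. The mentioned facts, the image and the caption are
$$W=\{(k,Z_k):k\in M\},\qquad X=g_{\rm I}(Z,N_{\rm I}),\qquad T=g_{\rm T}(W,N_{\rm T}).$$
The noises $N_{\rm I},N_{\rm T}$ are independent of each other and of $(Z,U,M)$. The generators are arbitrary measurable maps. Only $(X,T)$ is observed.

**Goals.** We seek quantitative forms of the two goals of [2].

a. *Preservation:* the image embedding retains the concepts.

b. *Disentanglement:* each concept is encoded separately, although typical captions mention a constant fraction of all concepts.

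**Examples.** The concepts of a street scene might include the weather, the road surface and the vehicle type. These can be strongly dependent. Snow can be mentioned more often than clear weather, and $U$ can distinguish brief captions from detailed ones.

## 4. Identification Theory

A model consists of measurable maps $f_{\rm I},f_{\rm T},\hat m$. They produce an image code, a learned mask and a text code:
$$F=f_{\rm I}(X)\in[q]^d,\qquad A=\hat m(T)\subseteq[d],\qquad G=\{(j,f_{\rm T}(T)_j):j\in A\},$$
where $f_{\rm T}(T)\in[q]^d$. The model also has a prior, consisting of a distribution $\pi(y)$ on image codes and a kernel $\pi(a\mid y)$ on masks. The prior is allowed to depend on $U$.

**The learning objective.** We measure four losses relative to the ground truth, which has $F=Z$, $A=M$, $G=W$ and the true law as its prior:
$$
\begin{aligned}
L_{\rm align}&=d\operatorname{cost}\big(\mathbb E|G\setminus F|/d\big),\\
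L_{\rm ent}&=H(W\mid U)-H(G\mid U),\\
L_{\rm mask}&=\mathbb E[-\log\pi(A\mid F)]-H(M\mid Z,U),\\
L_{\rm code}&=\mathbb E[-\log\pi(F)]-H(Z\mid U).
\end{aligned}
$$
The first charges for selected coordinates on which the two encoders disagree. The second is the entropy term that commonly replaces invertibility [4]. The third is, up to a constant, the sparsity penalty $\lambda\,\mathbb E|A|$ when $\pi(a\mid y)\propto2^{-\lambda|a|}$. The fourth is the excess description length of the image code.

**Definition 4.1 (Fit and dictionary).** For $\varepsilon\in[0,1/2]$, a model is an *$\varepsilon$-fit* if each of $L_{\rm align}$, $L_{\rm ent}$, $L_{\rm ent}+L_{\rm mask}$ and $L_{\rm code}$ is at most $\varepsilon d$. A *dictionary* is a map $\Phi$ from facts to facts. It acts on sets of facts elementwise.

**Condition 4.2 (Identification conditions).** For some $\alpha\in(0,1/2]$:

i. [Caption diversity] Every $p_k(v,u)$ lies in $[\alpha,1-\alpha]$.

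ii. [Regular prior] Under $\pi_2(y,a,a')=\pi(y)\pi(a\mid y)\pi(a'\mid y)$, we have $\pi_2(y_j\mid y_{-j},a,a')\le1-\alpha$ wherever this is defined.

**Discussion.** Part i excludes concepts that are never mentioned. It also excludes complete captions, for which any bijective image code can be aligned.

Part ii is a restriction on the learner. It holds, for example, for a uniform code prior combined with any sparsity penalty.

The conditions permit strong dependence among concepts. Suppose that $X$ determines $Z$, that $T$ determines $W$, and that the mention rates lie in $[\alpha_0,1-\alpha_0]$. Suppose also that $\mathbb P(Z_k=v\mid Z_{-k},U)\le1-\lambda$ throughout. By Bayes' rule, the ground truth satisfies Condition 4.2 with $\alpha=\lambda\alpha_0^2$, and it is a $0$-fit.

Let $Q$ be an independent uniformly random subset of $[d]$, and define
$$\kappa=H(U)+I(Z_Q;Z_{[d]\setminus Q}\mid Q,U).$$
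Throughout, $K$ denotes constants that depend only on $\alpha$.

**Theorem 4.3 (Stable concept identification).** *Assume Condition 4.2, let the model be an $\varepsilon$-fit, and put $\eta=h(\varepsilon)$. Then $H(Z\mid F,U)\le2\varepsilon d/\alpha$. Moreover, there are a context $C=C(Z,U)$ with $H(C)\le K\kappa+16$ and dictionaries $\Phi_c$ such that*
$$\mathbb E|F\triangle\Phi_C(Z)|+\mathbb E|G\triangle\Phi_C(W)|\le K\eta d,\tag{1}$$
$$\sum_k H\big(Z_k\mid\Phi_C(k,Z_k),C\big)\le K\big(\kappa+d\operatorname{cost}(\eta)\big).\tag{2}$$
*If $\kappa=0$, the context can be taken constant.*

The context bound is informative when $\kappa$ is small compared with $H(Z)$. For example, with a single style, any mixture of $L$ product laws has $\kappa\le\log L$. Short-range dependence can instead make $\kappa$ proportional to $d$, and the next theorem addresses that case.

Put $r=\lceil2/\alpha\rceil$. Let $S$ be an independent random set containing each concept independently with probability $1-1/r$.

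**Condition 4.4 (Mixing and support).** For constants $\gamma,\beta\in(0,1]$:

i. [Mixing] For every $k$ and every real function $\varphi$ of $Z$,
$$\gamma\,\mathbb E\operatorname{Var}(\varphi\mid Z_k)\le\mathbb E\operatorname{Var}(\varphi\mid S,Z_{S\cup\{k\}}).$$

ii. [Support] For all $k$ and $v$, $\mathbb P(Z_k=v\mid Z_{-k})\ge\beta\,\mathbb P(Z_k=v)$ almost surely.

Part i is a spectral gap for block resampling. Independent concepts satisfy the condition with $\gamma=1/r$ and $\beta=1$. Dimension-free inequalities of this type are also known for spin systems such as high-temperature Ising models of bounded degree [19].

**Theorem 4.5 (Context-free identification).** *Assume Condition 4.2 with $U$ constant, let the model be an $\varepsilon$-fit, and put $\eta=h(\varepsilon)$.*

*(a) Under Condition 4.4-i, a single dictionary satisfies (1) with the bound $K\eta d/\gamma$.*

*(b) If Condition 4.4-ii also holds, there are a permutation $\sigma$ of $[d]$ and maps $\phi_k:[q]\to[q]$ such that, with $\eta'=K\eta/(\beta\gamma)$,*
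$$\frac1d\sum_k\mathbb P\big(F_{\sigma(k)}\ne\phi_k(Z_k)\big)\le\eta',\qquad \frac1d\,\mathbb E|A\triangle\sigma(M)|\le\eta',$$
$$\frac1d\sum_kH\big(Z_k\mid\phi_k(Z_k)\big)\le\frac2\beta\operatorname{cost}(\eta').$$

**Concept preservation.** The image encoder is not assumed to be invertible. Its approximate invertibility follows from the losses. The entropy bounds also locate the retained information, since on average a concept can be read from its own dictionary entry and the context.

**Concept disentanglement.** In Theorem 4.5(b), choose a uniformly random set of $s$ concepts. The expected number encoded incorrectly is at most $s\eta'$. This holds for every $s$, including $s=1$, although single-concept captions are exponentially rare. Unions and intersections of two learned masks also match the true ones, after applying $\sigma$, up to $2\eta'd$ coordinates on average.

**Theoretical contribution.** The argument in [2] uses continuity to show that captions with the same true mask receive the same learned mask. We instead show that a learned mask that fails to respect unions would compress the data below its entropy. We then prove that a nearly union-preserving map of the cube that loses little entropy is close to a coordinate permutation. Neither step restricts the dependence among concepts.

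## 5. Modular Alignment from Finite Data

Assume Condition 4.2-i, with $U$ constant and discrete captions. Let $\mathcal F$ be a finite class of models. Each has a prior satisfying Condition 4.2-ii and a caption decoder $\varrho(T\mid G)$. Suppose $\mathcal F$ contains the ground truth with its exact decoder. Suppose also that the observable losses
$$\ell_{\rm dec}=-\log\varrho(T\mid G),\qquad\ell_{\rm mask}=-\log\pi(A\mid F),\qquad\ell_{\rm code}=-\log\pi(F)$$
are at most $Bd$, where $B\ge\log q$.

Given $n$ independent image-caption pairs and $\delta\in(0,1)$, put $t=\sqrt{\ln(8|\mathcal F|/\delta)/n}$. Select a model in four stages, using empirical means.

1. Keep the models with $G\subseteq F$ on every pair.
2. Among these, keep those within $7Bdt$ of the smallest $\ell_{\rm dec}+\ell_{\rm mask}$.
3. Among these, keep those within $15Bdt/\alpha$ of the smallest $\ell_{\rm code}$.
4. Return a remaining model with the smallest $\ell_{\rm dec}$.

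**Corollary 5.1.** *If $\varepsilon=16Bt/\alpha\le1/2$, the returned model is an $\varepsilon$-fit with probability at least $1-\delta$.*

For fixed $\alpha$ and $B$, the fraction of errors in (1) is therefore $\tilde O(\sqrt{\log(|\mathcal F|/\delta)/n})$. No mask needs to occur twice in the sample.

## 6. Lower Bounds

All three examples use $X=Z$, $T=W$, a single style, and $p_k=\alpha=1/2$. They satisfy Condition 4.2.

**Proposition 6.1.**

*(a) [Dictionaries are necessary.] For each $d\ge2$ there is a $0$-fit with $q=2d$ and $\kappa\le d$ that has the following property. If a context $C$, indices $k(j,C)$ and maps $\phi_{j,C}$ give $F_j=\phi_{j,C}(Z_{k(j,C)})$ for an expected fraction $\theta$ of the coordinates, then $H(C)\ge\frac\theta2d\log d-5d$.*

*(b) [Context is necessary.] For integers $2\log d\le s\le d/400$, there is a binary $(3s/d)$-fit with $\kappa\le s$ for which $\mathbb E|F\triangle\Phi_C(Z)|\le d/100$ forces $H(C)\ge s/2-2$.*

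*(c) [The rate is nearly optimal.] For integers $1\le s\le d/2$, there is a binary $(s/d)$-fit with $\kappa=0$ for which every single dictionary has $\mathbb E|F\triangle\Phi(Z)|\ge s/4$.*

In (b), taking $s=o(d)$ gives models whose excess loss per concept tends to zero and which remain far from every single dictionary.

## 7. Conclusion and Limitation

Under Condition 4.2, small excess loss forces masked alignment to encode discrete concepts one at a time, up to a context of controlled entropy. The error fraction does not grow with the number of concepts. Mixing removes the context, and quantitative support then fixes a coordinate for each concept.

**Limitation.** The code has the same width and alphabet as the concept vector, and mentions are conditionally independent. We analyze the objective of Section 4, not the finite-batch cosine loss, and we make no claim about efficient optimization. The constant from the proof is exponential in $1/\alpha$. The text encoder is controlled only on average over the caption distribution.

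# Supplementary Material

## A. Proof for Theorem 4.3

Step 1 shows that the learned masks respect unions. Steps 2 and 3 deduce that, for each fixed image, they are close to a permutation of the true masks. Steps 4 and 5 assemble these permutations into dictionaries.

We use two published results.

**Product test** [14, Theorem 1 and Lemma 2]. Let a unit vector $\Psi\in(\mathbb C^2)^{\otimes d}$ have largest squared overlap $1-\delta$ with a product unit vector. Its reduced density matrices satisfy
$$2^{-d}\sum_{J\subseteq[d]}\operatorname{tr}\Psi_J^2\le1-\tfrac{11}{512}\delta.$$

**Strong functional representation** [17, Theorem 1]. If $I=I(Y;\Xi)<\infty$, then $\Xi$ can be represented as a function of $Y$ and a seed $R$ independent of $Y$, with $H(\Xi\mid R)\le I+\log(1+I)+4$.

### Step 1. Consequences of the losses

In this step all information quantities are conditional on $U$. Listing the misaligned coordinates and their values gives
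$$H(G\mid A,F_A)\le L_{\rm align},\qquad H(F_A\mid G)\le L_{\rm align}.\tag{3}$$

*Preservation.* By Gibbs' inequality and (3),
$$H(G\mid F)\le H(M\mid Z)+L_{\rm mask}+L_{\rm align}.$$
We have the Markov chain $G-W-Z-F$ and the identity $I(W;Z)=H(W)-H(M\mid Z)$. Hence
$$I(W;Z\mid F)\le I(W;Z)-I(G;F)\le L_{\rm align}+L_{\rm ent}+L_{\rm mask}.$$

Retain each fact $(k,Z_k)$ of $W$ with probability $\alpha/p_k(Z_k,U)$. The retained index set $J$ contains each $k$ with probability $\alpha$ and is independent of $(Z,F,U)$. By data processing and the chain rule,
$$I(W;Z\mid F)\ge H(Z_J\mid J,F)\ge\alpha\sum_kH(Z_k\mid Z_{<k},F).$$
Therefore
$$\alpha H(Z\mid F)\le L_{\rm align}+L_{\rm ent}+L_{\rm mask}.\tag{4}$$
This holds for every model, and it proves the first assertion of the theorem.

*Mask entropy.* Since $I(G;Z)\le I(W;Z)$, we have $H(G\mid Z)\ge H(M\mid Z)-L_{\rm ent}$. Also $H(G\mid A,Z)=H(G\mid A,Z,F)\le L_{\rm align}$. Thus
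$$H(M\mid Z)-H(A\mid Z)\le2\varepsilon d.\tag{5}$$

*Unions.* Draw $M_1,M_2$ independently given $(Z,U)$. Form $M_3$ by one of three couplings.

- **Copy:** put $M_3=M_1$.
- **Crossover:** for each $k$, a fair coin decides whether its membership is copied from $M_1$ or from $M_2$.
- **Thinning:** keep each $k\in M_1\cup M_2$ with probability $1/(2-p_k(Z_k,U))$.

In each case $M_3$ has the correct law given $(Z,U)$. Moreover, $W_3$ is generated from $(W_1,W_2,U)$ and fresh randomness. Generate three captions with independent text noises, and let $A_i,G_i$ be the model's outputs.

Put $D=A_1\cup A_2$ and $D'=D\cup A_3$. Split $-\log\pi_2(F,A_1,A_2)$ into the three terms
$$
\begin{aligned}
\ell_1&=-\log\pi_2(A_1,A_2,F_D),\\
\ell_2&=-\log\pi_2(F_{D'\setminus D}\mid A_1,A_2,F_D),\\
\ell_3&=-\log\pi_2(F\mid A_1,A_2,F_{D'}).
\end{aligned}
$$
Gibbs' inequality, (3) and $I(G_1;G_2)\le I(W_1;W_2)$ give
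$$\mathbb E\ell_1\ge H(G_1,G_2)-2L_{\rm align}\ge H(W_1,W_2)-2L_{\rm ent}-2L_{\rm align}.$$
By averaging, the bound in Condition 4.2-ii persists when we condition on fewer coordinates. Hence $\ell_2\ge\alpha|D'\setminus D|$. Finally,
$$\mathbb E\ell_3\ge H(F\mid G_1,G_2,G_3)-3L_{\rm align}\ge H(Z\mid W_1,W_2)-H(Z\mid F)-3L_{\rm align}.$$

On the other hand, $H(Z,W_1,W_2)=H(Z)+2H(M\mid Z)$, so
$$\mathbb E(\ell_1+\ell_2+\ell_3)=H(Z,W_1,W_2)+L_{\rm code}+2L_{\rm mask}.$$
Comparing this with the three lower bounds and using (4), we obtain for each coupling
$$\alpha\,\mathbb E|A_3\setminus(A_1\cup A_2)|\le(8+2/\alpha)\varepsilon d.\tag{6}$$

### Step 2. Each coordinate of the mask is nearly an OR

Fix $(Z,U)=(z,u)$, so that $M$ has a product law. Let $\xi_j$ be the sum, over the three couplings, of $\mathbb P(j\in A_3\setminus(A_1\cup A_2))$.

**Lemma A.1.** *Let $\theta\in(0,1/2)$. If $\mathbb P(j\notin A)\ge\theta$, there is $J_j\subseteq[d]$ such that the events $\{j\in A\}$ and $\{M\cap J_j\ne\emptyset\}$ differ with probability $O(\xi_j)$. The implied constant depends only on $\alpha$ and $\theta$.*

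*Proof.* Write $\xi=\xi_j$. We may assume that $\xi$ is below any fixed threshold depending on $\alpha$ and $\theta$. Put $e=\mathbf 1\{j\notin A\}$, $f(M)=\mathbb E[e\mid M]$ and $\mu=\mathbb Ef\ge\theta$. All norms are $L^2$ norms. The copy coupling gives
$$\|e-f\|^2=\mathbb E f(1-f)\le\xi/\mu.$$

In the crossover coupling, let $M_4$ use the opposite coins. Since $0\le f\le1$,
$$\mathbb E\,f(M_1)f(M_2)f(M_3)f(M_4)\ge\mu^2-2\xi.$$
For $\Psi(m)=f(m)\sqrt{\mathbb P(M=m)}/\|f\|$, the left side divided by $\|f\|^4$ equals $2^{-d}\sum_J\operatorname{tr}\Psi_J^2$. Also $\|f\|^2\le\mu$. The product test therefore gives a product function $g$ with $\|f-g\|^2=O(\xi)$. Replacing $g$ by $|g|$, we have
$$g\ge0,\qquad\|e-g\|^2=O(\xi),\qquad\|g\|^2\ge\theta/4.$$

We next round $g$ to the indicator of a subcube. Write $g$ as a constant times $\prod_kg_k$, where $g_k$ depends only on whether $k\in M$ and takes the values $1$ and $t_k\in[0,1]$.

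Let $\nu$ be the product law obtained by reweighting the law of $M$ by $g^2$. Let $x_k$ be the $\nu$-probability of the state of $k$ assigned the value $t_k$. Then $x_k(1-x_k)\ge\alpha t_k^2/2$.

For $s\in[0,1]$, $e\in\{0,1\}$ and $g>0$,
$$g^2\big(1-\cos(s\ln g)\big)\le8(g-e)^2.$$
This is immediate if $e=0$ or $g\ge2$. Otherwise it follows from $|g\ln g|\le2|g-1|$. Consequently,
$$\prod_{k:t_k>0}\Big[1-2x_k(1-x_k)\big(1-\cos(s\ln t_k)\big)\Big]=\big|\mathbb E_\nu\exp(is\ln g)\big|^2\ge1-O(\xi).$$
Take logarithms and integrate over $s\in[0,1]$. Since $\int_0^1(1-\cos sx)\,ds\ge\min(1,x^2)/7$ and $\min(1,\ln^2t)\ge(1-t)^2$, we get
$$\sum_kt_k^2(1-t_k)^2=O(\xi).$$

Round each $t_k$ to the nearest $\bar t_k\in\{0,1\}$. The rounded factors $\bar g_k$ multiply to the indicator of a subcube $\mathcal C$. The squared sine of the angle between $g_k$ and $\bar g_k$ is at most $(t_k-\bar t_k)^2/\alpha$, and these quantities sum to $O(\xi)$. Cosines multiply under tensor products, so $\|e-c\mathbf 1_{\mathcal C}\|^2=O(\xi)$ for some scalar $c$.

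Rounding $c$ to $0$ or $1$ loses at most a factor of four. The rounded value cannot be $0$, because $\|e\|^2\ge\theta$. Thus $\mathbb P(e\ne\mathbf 1_{\mathcal C})=O(\xi)$ and $\mathbb P(\mathcal C)\ge\theta/2$.

Suppose $\mathcal C$ required some $k$ to belong to $M$. Under thinning, we would have $M_1,M_2\in\mathcal C$ and $M_3\notin\mathcal C$ with probability at least $\alpha\theta^2/8$. This gives $\xi\ge\alpha\theta^2/8-O(\xi)$, which is impossible for small $\xi$. Hence $\mathcal C=\{M\cap J_j=\emptyset\}$ for some $J_j$. ∎

### Step 3. The ORs form a permutation

Keep $(z,u)$ fixed, and now put $\xi=\sum_j\xi_j\le3d$.

**Lemma A.2.** *There are constants $K_1,K_2>0$, depending only on $\alpha$, and a permutation $\sigma$ such that*
$$\mathbb E|A\triangle\sigma(M)|\le K_1\big(H(M)-H(A)\big)+K_2\,d\,h(\xi/d).$$

*Proof.* Put
$$\Lambda=\sup_{w\ge2}\big[-w\ln(1-(1-\alpha)^{w-1})\big]<\infty,\qquad c=h(\alpha)e^{-\Lambda},$$
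and choose $\theta\in(0,1/2)$ with $h(\theta)\le c/2$.

Define a deterministic function $A^*$ of $M$ as follows. If $\mathbb P(j\notin A)<\theta$, always include $j$. Otherwise include $j$ exactly when $M$ meets the set $J_j$ from Lemma A.1.

Let $\mathcal K$ be the set of concepts $k$ for which no $J_j$ equals $\{k\}$, and let $n=|\mathcal K|$. For each $k\notin\mathcal K$, choose $\sigma(k)$ with $J_{\sigma(k)}=\{k\}$. Exactly $n$ coordinates remain unchosen. Extend $\sigma$ to a permutation. Then
$$\mathbb E|A\triangle\sigma(M)|\le n+K\xi,\qquad H(A\mid A^*)\le nh(\theta)+d\,h(K\xi/d).\tag{7}$$

Following [15], call $k\in\mathcal K$ *disguised* if every $J_j$ containing $k$ meets $M\setminus\{k\}$. Increasing events in a product space are positively correlated (Harris' inequality), so
$$\mathbb P(k\text{ is disguised})\ge\prod_{j:k\in J_j}\big(1-(1-\alpha)^{|J_j|-1}\big).$$
Only the $n$ unchosen coordinates occur in these products, each with $|J_j|\ge2$. The logarithms of these lower bounds therefore sum to at least $-\Lambda n$ over $k\in\mathcal K$. By Jensen's inequality, the expected number of disguised concepts is at least $ne^{-\Lambda}$.

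When $k$ is disguised, its membership in $M$ does not affect $A^*$. By the chain rule,
$$H(M\mid A^*)\ge\sum_kH\big(\mathbf 1\{k\in M\}\mid A^*,M\setminus\{k\}\big)\ge cn.$$
Together with (7), this gives
$$H(A)\le H(M)-cn+cn/2+d\,h(K\xi/d).$$
Solve for $n$, substitute in (7), and use $\xi\le3d\,h(\xi/d)$. ∎

Apply the lemma for each $(z,u)$ and average. By (5), (6) and the concavity of $h$,
$$\mathbb E|A\triangle\sigma_{Z,U}(M)|\le K\eta d.\tag{8}$$

The image noise is independent of $(Z,G)$. We can therefore fix its value so that the resulting code $F^0=F^0(Z)$ satisfies $\mathbb E|G\setminus F^0|\le\varepsilon d$. Define the facts
$$V_k(Z,U)=\big(\sigma_{Z,U}(k),F^0_{\sigma_{Z,U}(k)}\big),\qquad V_J=\{V_k:k\in J\}.$$
They lie on distinct coordinates, and
$$|G\triangle V_M|\le|A\triangle\sigma_{Z,U}(M)|+2|G\setminus F^0|.$$
Since $M$ and $F$ are independent given $(Z,U)$, we also have
$$\alpha\,\mathbb E|V_{[d]}\setminus F|\le\mathbb E|V_M\setminus F|\le\mathbb E|V_M\setminus G|+\mathbb E|G\setminus F|.$$
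Both $F$ and $V_{[d]}$ contain $d$ facts, so
$$\mathbb E|G\triangle V_M|+\mathbb E|F\triangle V_{[d]}|\le K\eta d.\tag{9}$$

It remains to control how $V_k$ depends on the concepts other than $Z_k$.

### Step 4. Recovering $V_k$ from a partial image

Draw $S$ as in Section 4. Then include each $k\in S$ in $M$ independently with probability
$$p_k(Z_k,U)/(1-1/r)\in[\alpha,1-\alpha/2].$$
This gives $M$ its original law given $(Z,U)$. The law of $(M,G)$ given $(S,Z,U)$ depends only on $(S,Z_S,U)$.

For each value of $(S,Z_S,U)$, choose distinct facts $\psi_k=\psi_k(S,Z_S,U)$, $k\in S$, that minimize the conditional expectation of $|G\triangle\psi_M|$. On values of probability zero, choose them arbitrarily. For every possible completion of $Z_S$, the family $(V_k)_{k\in S}$ is a competitor. Hence
$$\mathbb E|\psi_M\triangle V_M|\le2\,\mathbb E|G\triangle V_M|.$$

Fix $(S,Z,U)$ and suppose $\psi_k\ne V_k$. Either $V_k$ is not among the $\psi_l$, or it equals $\psi_l$ for exactly one $l\ne k$. In both cases $V_k\in\psi_M\triangle V_M$ with probability at least $\alpha/2$. The $V_k$ are distinct, so (9) yields
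$$\sum_k\rho_k\le K\eta d,\qquad\text{where }\rho_k=\mathbb P(\psi_k\ne V_k\mid k\in S).\tag{10}$$

### Step 5. Constructing the context

Colour the concepts independently and uniformly with $r$ colours, and call the colouring $\chi$. Let $Q_c$ be the class of colour $c$, and let $S_c$ be its complement.

For each $c$, start from $Z$ and resample every class $Q_{c'}$ with $c'\ne c$ once, in order. Each class is drawn from its conditional law given $U$ and the current values of all other concepts. Run these $r$ procedures independently given $(Z,U,\chi)$.

Every intermediate vector has the same joint law with $(U,\chi)$ as $Z$. The final vector for colour $c$ agrees with $Z$ on $Q_c$. Denote its restriction to $S_c$ by $\Gamma_c$.

Put $\Xi=(U,\chi,\Gamma_1,\dots,\Gamma_r)$ and define
$$\Phi_\Xi(k,v)=\psi_k\big(S_c\cup\{k\},(\Gamma_c,v),U\big)\qquad\text{for }k\in Q_c.$$
Write $Y_k=\Phi_\Xi(k,Z_k)$ and $Y=(Y_k)_k$.

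*Accuracy.* Condition on $k\in Q_c$. Each $S_{c'}$ with $c'\ne c$ then has the law of $S$ given $k\in S$, and so does $S_c\cup\{k\}$.

Resampling $Q_{c'}$ does not change the arguments of $\psi_k(S_{c'},\cdot,U)$. It therefore changes $V_k$ with probability at most $2\rho_k$. At the final vector, $Y_k$ differs from $V_k$ with probability $\rho_k$. Thus
$$\sum_k\mathbb P\big(Y_k\ne V_k(Z,U)\big)\le2r\sum_k\rho_k\le K\eta d.\tag{11}$$

*Information in the context.* Let $J_t$ be an independent random subset of $[d]$ of density $t$, and put $\mathcal H(t)=H(Z_{J_t}\mid J_t,U)$. The derivative
$$\mathcal H'(t)=\sum_kH(Z_k\mid Z_{J_t\setminus\{k\}},J_t,U)$$
is nonincreasing. The mutual information across a split of density $t$ is $\mathcal H(t)+\mathcal H(1-t)-\mathcal H(1)$. This function is concave and symmetric, so it is largest at $t=1/2$ and is at most $\kappa$.

Condition on $(U,\chi)$. A newly drawn class $Q_{c'}$ has marginal entropy $H(Z_{Q_{c'}})$. Given $Z$ and all earlier draws, its entropy is $H(Z_{Q_{c'}}\mid Z_{S_{c'}})$. Subadditivity and the chain rule, applied to the $r(r-1)$ draws, give
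$$I(\Xi;Z,U)\le H(U)+r(r-1)\kappa\le r^2\kappa.\tag{12}$$

*Information in each entry.* For $k\in Q_c$, the pair $(Z_k,\Gamma_c)$ has the law of $(Z_k,Z_{S_c})$ given $(U,\chi)$. Hence
$$\sum_kH(Z_k\mid\Xi)\le\mathcal H'(1-1/r)\le2\mathcal H(1/2)\le H(Z\mid U)+\kappa.$$
Since $Y_k$ is a function of $(Z_k,\Xi)$,
$$
\begin{aligned}
\sum_kH(Z_k\mid Y_k,\Xi)&\le H(Z\mid U)+\kappa-H(Y\mid\Xi)\\
&=\kappa+I(Z;\Xi\mid U)+H(Z\mid Y,\Xi)\\
&\le K\kappa+H(F\mid Y)+H(Z\mid F,U).
\end{aligned}
$$
By (9) and (11), $Y$ predicts all but $K\eta d$ coordinates of $F$ on average. Thus $H(F\mid Y)\le Kd\operatorname{cost}(\eta)$. With (4), we conclude that
$$\sum_kH(Z_k\mid Y_k,\Xi)\le K\big(\kappa+d\operatorname{cost}(\eta)\big).\tag{13}$$

*Removing the randomness.* By (12) and strong functional representation, $\Xi$ is a function of $(Z,U)$ and an independent seed $R$, with $H(\Xi\mid R)\le K\kappa+4$.

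Given the value of the seed, consider the entropy of $\Xi$ and the left sides of (11) and (13). These three quantities are nonnegative, and their means over the seed satisfy the stated bounds. By Markov's inequality, some seed makes each of them at most four times its mean.

Fix that seed and let $C=\Xi$. This gives $H(C)\le K\kappa+16$ and (2), and (1) follows from (9). If $\kappa=0$, then $\Xi$ is independent of $(Z,U)$, so we may take $R=\Xi$ and obtain a constant context. ∎

## B. Proof for Theorem 4.5

**Part (a).** Let $\Phi(k,v)$ be a most likely value of $V_k$ given $Z_k=v$. For any distribution $(x_\omega)$,
$$1-\max_\omega x_\omega\le\sum_\omega x_\omega(1-x_\omega)\le2\big(1-\max_\omega x_\omega\big).$$
Apply Condition 4.4-i to the indicators $\mathbf 1\{V_k=\omega\}$ and sum over all facts $\omega$. The set $S\cup\{k\}$ has the law of $S$ given $k\in S$, so
$$\mathbb P\big(\Phi(k,Z_k)\ne V_k\big)\le2\rho_k/\gamma.$$
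By (10), the sum $\mathcal E$ of these probabilities is at most $K\eta d/\gamma$. Now apply (9).

**Part (b).** Say that $k$ *claims* $j$ if $\Phi(k,Z_k)$ lies on coordinate $j$. Let $x_{kj}$ be the probability of this event, and let $n_j$ be the number of concepts claiming $j$. Put
$$x_j=\max_kx_{kj},\qquad s_j=\mathbb P(n_j\ge1),\qquad c_j=\mathbb E\big[n_j\mathbf 1\{n_j\ge2\}\big].$$
The $V_k$ cover all coordinates, so $\sum_j(1-s_j)\le\mathcal E$. Since $\sum_jn_j=d$, it follows that $\sum_jc_j\le2\mathcal E$.

Condition 4.4-ii gives
$$c_j=\sum_k\mathbb P(k\text{ and some }l\ne k\text{ claim }j)\ge\beta\sum_kx_{kj}(s_j-x_j)\ge\beta s_j(s_j-x_j).$$
Thus $x_j\ge s_j^2-c_j/\beta$, and so $\sum_j(1-x_j)\le4\mathcal E/\beta$.

Coordinates with $x_j>1/2$ have distinct maximizing concepts. Extend this matching to a permutation $\sigma$. Then $\sum_k(1-x_{k\sigma(k)})\le8\mathcal E/\beta$. Let $\phi_k(v)$ be the value component of $\Phi(k,v)$. We obtain
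$$\sum_k\mathbb P\big(V_k\ne(\sigma(k),\phi_k(Z_k))\big)\le9\mathcal E/\beta.$$
The first two assertions follow from (8) and (9).

For the third, $H(Z_k\mid\phi_k(Z_k))$ is nonnegative and concave in the law of $Z_k$. Condition 4.4-ii and the chain rule therefore give
$$\beta\sum_kH(Z_k\mid\phi_k(Z_k))\le\sum_kH(Z_k\mid\phi_k(Z_k),Z_{-k})\le H\big(Z\mid(\phi_k(Z_k))_k\big).$$
The right side is at most $d\operatorname{cost}(\eta')+H(Z\mid F)$. By (4), this is at most $2d\operatorname{cost}(\eta')$ once $K\ge2/\alpha$. ∎

## C. Proof for Corollary 5.1

By Hoeffding's inequality and a union bound, two properties hold with probability at least $1-\delta$. For every model, all three empirical losses are within $Bdt$ of their means. Every model surviving stage 1 has $\mathbb P(G\not\subseteq F)\le t^2$.

Measure losses in units of $Bdt$, relative to the ground truth. Empirical and population excesses then differ by at most 2, or by at most 4 for a sum of two losses. Since $h(x)\le2\sqrt x$, survivors of stage 1 have $L_{\rm align}\le3$. The population excess of $\ell_{\rm dec}$ is at least $L_{\rm ent}$, because $\mathbb E\ell_{\rm dec}\ge H(T)-H(G)$, with equality for the truth.

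By (4), the empirical excess of $\ell_{\rm dec}+\ell_{\rm mask}$ is at least $-7$ for these models. So the truth survives stage 2, and all survivors have $L_{\rm ent}+L_{\rm mask}\le11$.

For these survivors, (4) gives $L_{\rm code}\ge-H(Z\mid F)\ge-14/\alpha$. So the truth survives stage 3, and all survivors have $L_{\rm code}\le16/\alpha$.

The returned model has $L_{\rm ent}\le2$. All four quantities in Definition 4.1 are therefore at most $16/\alpha$ units. ∎

## D. Proof for Proposition 6.1

**Part (a).** Let $\tau$ be a uniform permutation of $[d]$, and let $v_1,\dots,v_d$ be independent fair bits. Put
$$Z_k=(\tau(k),v_k),\qquad F_{\tau(k)}=(k,v_k),\qquad A=\tau(M),$$
and let $G$ be the restriction of $F$ to $A$. The caption determines $G$, and conversely.

Use the law of $F$ as the code prior, with a uniform mask prior. The fair bits make this prior regular, and all four losses vanish. The two halves of $Z$ are independent given $Q$ and the set $\tau(Q)$, so $\kappa\le d$.

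For each correctly predicted coordinate $j$, draw an arc from $k(j,C)$ to $\tau^{-1}(j)$. The heads are distinct, so the directed cycles are disjoint. Delete one arc from each cycle of length at least two. At least half of the arcs remain.

Using $4d$ bits, specify all the $v_k$, the coordinates $j$ whose arcs remain, which of those arcs are loops, and the set of concepts that are not heads. Then specify $\tau$ on that last set.

Given $C$, this determines $Z$. A loop labelled $j$ gives $\tau(k(j,C))=j$. For any other arc, the value at its tail determines its head through $\phi_{j,C}$, and $\tau$ maps that head to $j$. Hence
$$H(Z\mid C)\le4d+(1-\theta/2)d\log d.$$
The claim follows from $H(Z)=d+\log d!\ge d\log d-d$.

**Part (b).** Put $d'=d-4s$. Let $Z=(L\omega,Z')$, where $\omega\in\mathbb F_2^s$ and $Z'\in\mathbb F_2^{d'}$ are independent and uniform, and $L$ is a $4s\times s$ binary matrix.

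For a uniformly random $L$, the mentioned rows fail to determine $\omega$ with probability at most $2^s(3/4)^{4s}\le(2/3)^s$. Fix a matrix achieving this bound. It is necessarily injective. The concepts are independent given $\omega$, so $\kappa\le s$.

Choose permutations $\sigma_\omega$ of $[d']$, any two of which disagree in at least $d'/2$ places. A random choice works with positive probability, because $4^s/\lceil d'/2\rceil!<1$.

The image encoder copies $L\omega$ and permutes $Z'$ by $\sigma_\omega$. The text encoder does the same to the mentioned facts whenever they determine $\omega$. Otherwise it outputs only the mentioned facts from the first block. With uniform priors,
$$L_{\rm align}=L_{\rm mask}=0,\qquad L_{\rm code}=3s,\qquad L_{\rm ent}\le2d(2/3)^s\le2.$$

For $\omega\ne\omega'$, the Hamming distance between the two permuted copies of $Z'$ has mean at least $d'/4$. Changing one bit of $Z'$ changes it by at most 2. By McDiarmid's inequality, all these distances exceed $d'/8$, except with probability $4^se^{-d'/128}\le2^{-s}$.

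Fix a dictionary $\Phi$, and call $Z$ *good* if $|F\triangle\Phi(Z)|\le d/50$. Two good vectors with the same $Z'$ have codes at Hamming distance at most $d/50+4s<d'/8$. So outside the exceptional event, at most one $\omega$ is good for each $Z'$. Thus $\mathbb P(Z\text{ is good})\le2^{1-s}$.

If the mean error of $\Phi_C$ is at most $d/100$, then $Z$ is good for $\Phi_C$ with probability at least $1/2$. Data processing for relative entropy gives
$$H(C)\ge I(C;Z)\ge(s-1)/2-1.$$

**Part (c).** Take independent fair bits and uniform priors. On each of $s$ disjoint pairs, encode $(z_1,z_2)$ as $(z_1,z_1\oplus z_2)$. Select the first coordinate when $z_1$ is mentioned, and the second when both are mentioned. Copy all other concepts. Then $L_{\rm ent}=3s/4$ and the other losses vanish.

Fix a dictionary, one pair, and all concepts outside that pair. The union of $\Phi(Z)$ over the pair values $00$ and $11$ equals its union over $01$ and $10$. The parity coordinate is $0$ in the first two cases and $1$ in the last two. So the dictionary is wrong at that coordinate in at least one of the four cases. Summing over the pairs gives an expected error of at least $s/4$. ∎
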